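\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{parskip}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hs}{\bm{H}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{A short proof for quantum negative curvature finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Hsieh, Liu and Tao showed that a quantum computer can prepare a negative curvature direction of a $d$-dimensional Hessian of rank $r$ in time $\tilde{\Oh}(\polylog(d)\poly(r)\epsilon^{-1})$. We give a short proof that starts from the input oracles and consists of the three-term recurrence for cosines, Parseval's identity and a union bound. It needs no singular value estimation, sign test, median amplification or quantum signal processing. The target state is an exact eigenvector, as in the original theorem, and the dependence of the running time on the Frobenius norm drops from the fifth power to the third, up to a logarithm.
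\end{abstract}

\section{Introduction}

An algorithm that minimizes a non-convex function must be able to leave saddle points. Second-order methods do this by moving along a \textbf{negative curvature direction}, that is, a vector on which the quadratic form of the Hessian is negative \cite{carmon}. Zhang, Hsieh, Liu and Tao \cite{zhlt} studied how quickly a quantum computer can prepare such a vector as a state. Their problem is the following.

\noindent\textbf{Negative Curvature Finding (NCF) problem:}
\textit{Let $\Hs\in\R^{d\times d}$ be the Hessian of a function with $L$-Lipschitz gradient, and let $0<\epsilon<\alpha<L$. Either produce a unit vector $\uu$ with}
\begin{equation}\label{eq:yes}
\uu^T\Hs\uu\le-\alpha+\epsilon,
\end{equation}
\textit{or make the non-vector statement, which asserts that no unit vector $\uu$ has}
\begin{equation}\label{eq:no}
\uu^T\Hs\uu<-\alpha .
\end{equation}

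The main theorem of \cite{zhlt} solves this problem for low-rank Hessians in time polylogarithmic in $d$ and linear in $1/\epsilon$. The purpose of this paper is to prove that theorem more simply.

\subsection{Related work}

We know of no proof written for this theorem other than the original one. Two families of general tools also lead to it, so we compare with all three routes.

\textbf{Singular value estimation}: The proof in \cite{zhlt} calls the singular value estimation theorem of Kerenidis and Prakash \cite{kp}. That theorem rests on diagonalizing a quantum walk \cite{szegedy}, running high-confidence phase estimation and uncomputing it. It yields only the absolute value of an eigenvalue. The algorithm of \cite{zhlt} therefore adds a statistical sign test, tallies its results for each eigenvalue to label a target, and makes a second pass to prepare that target. The sign can also be found by a second singular value estimation on a shifted matrix \cite{wzp}.

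\textbf{Phase estimation of a walk}: Poulin \textit{et al.} \cite{poulin} measure signed energies by phase estimation of a qubitized walk \cite{lowchuang}, and note that the eigenvector can be recovered afterwards with probability $1/2$. This is the procedure closest to ours. Along this route one encodes the matrix in a reflection, finds the invariant planes and eigenvectors of the walk, and applies the error bound for phase estimation. High confidence then comes from a median of repeated estimates, as in the work of Nagaj, Wocjan and Zhang \cite{nwz}, or from a tapered clock state.

\textbf{Eigenvalue filtering}: Lin and Tong \cite{lintong} prepare ground states by singular value transformation \cite{gslw}. Their method has a better dependence on the initial overlap than ours. It relies on the existence theorem for signal processing phases, a polynomial approximation of the sign function, and a binary search driven by amplitude estimation.

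Our ingredients also have earlier sources. The walk is that of \cite{kp}, and the input state is that of \cite{zhlt}. Lemma~\ref{lem:cos} is a form of the known fact that alternating reflections produce Chebyshev polynomials \cite{cks,gslw}. Low and Su \cite[Section~4.2]{lowsu} estimate eigenvalues by Fourier transforming a superposition of these polynomials. Our clock state comes from the classical Jackson-type kernel, and is a discrete version of the B-spline window that O'Brien and S\"underhauf \cite{os} use in phase estimation.

\subsection{Our contribution}

We combine these ingredients so that the whole analysis reduces to one explicit scalar, the amplitude \eqref{eq:amp} below. Three things become simpler.
\begin{itemize}
\item The walk is never diagonalized. A three-term recurrence shows that it can multiply an eigenvector by $\cos k\theta$, where $\cos\theta$ is the normalized eigenvalue \emph{with its sign}. No sign test, shift or new encoding is needed.
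\item The success probability and the exponentially small error probability both follow from Parseval's identity. No concentration inequality or approximation theorem is used, and the window needs only the trivial bound $1$ on its normalizing constant.
\item The eigenvector comes back unchanged together with its estimate. There is no error in the state to track, and it suffices to make one pass and keep the least estimate.
\end{itemize}
The result is Theorem~1 of \cite{zhlt}. As in that paper, $\alpha$ and $L$ count as constants in this statement, and an oracle call costs $\polylog(d)$.

\begin{theorem}\label{thm:main}
For a Hessian of rank $r$, a quantum algorithm solves the NCF problem in time $\tilde{\Oh}(\polylog(d)\poly(r)\epsilon^{-1})$. With probability $1-1/\poly(d)$, it either outputs an eigenstate $\ket{\uu_t}$ with $\uu_t^T\Hs\uu_t\le-\alpha+\epsilon/2$, or correctly makes the non-vector statement.
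\end{theorem}

Theorem~\ref{thm:precise} displays all parameters and also covers the quantitative version, Theorem~6 of \cite{zhlt}. The classical read-out of $\ket{\uu_t}$ is a separate result of that paper, which we do not revisit.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:ncf} gives the algorithm and its proof, and Section~\ref{sec:con} concludes. The routine gate count is in Appendix~\ref{app}.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and definitions}

For a nonzero vector $\bm{x}$, let $\ket{\bm{x}}=\|\bm{x}\|^{-1}\sum_j x_j\ket{j}$. The real symmetric matrix $\Hs$ has entries $h_{ij}$, columns $\bm{h}_i$ and Frobenius norm $F=\|\Hs\|_F$. We write
\[
\Hs=\sum_{j=1}^r\lambda_j\uu_j\uu_j^T,\qquad \lambda_1\le\dots\le\lambda_r,
\]
with nonzero $\lambda_j$ and real orthonormal $\uu_j$. Since $\Hs\uu_j$ is a directional derivative of an $L$-Lipschitz map, $|\lambda_j|\le L$. Hence
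\begin{equation}\label{eq:frob}
F^2=\sum_j\lambda_j^2\le rL^2 .
\end{equation}

Call $\Hs$ \emph{$\epsilon$-separated} if any two of $|\lambda_1|,\dots,|\lambda_r|$ differ by more than $\epsilon$. This is a standing assumption in \cite{zhlt}. We use it only to say which eigenvector is output.

\subsection{Techniques}

\subsubsection{Quantum Oracle Models}

The input is given as in \cite{kp,zhlt}. The number $F$ is known, and there are unitaries
\[
U_H:\ket{i}\ket{0}\mapsto\ket{i}\ket{\bm{h}_i},\qquad
V_H:\ket{0}\ket{j}\mapsto\frac1F\sum_{i}\|\bm{h}_i\|\,\ket{i}\ket{j},
\]
where $\ket{\bm{h}_i}$ is an arbitrary state if $\bm{h}_i=0$. A \emph{query} is a call to one of these unitaries or its inverse, possibly controlled, and takes time $T_H$. This is the same access that singular value estimation requires.

Define isometries $P\ket{\bm{x}}=U_H\ket{\bm{x}}\ket{0}$ and $Q\ket{\bm{x}}=V_H\ket{0}\ket{\bm{x}}$. The inner product of $P\ket{i}$ and $Q\ket{j}$ is $h_{ij}/F$. Since $\Hs$ is real and symmetric,
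\begin{equation}\label{eq:PQ}
P^\dagger Q=Q^\dagger P=A,\qquad\text{where } A=\Hs/F .
\end{equation}

\subsubsection{Elementary Circuits}

We count arbitrary one- and two-qubit gates. For $N$ a power of two, the $N$-point Fourier transform takes $\Oh(\log^2N)$ gates \cite{nc}, and any explicitly given unit vector in $\R^N$ can be prepared with $\Oh(N)$ gates \cite{mottonen}. These are the only results we import, and they enter only the gate count.

\section{Quantum Negative Curvature Finding algorithm}\label{sec:ncf}

If $F<\alpha$, every eigenvalue exceeds $-\alpha$, and we make the non-vector statement at once. So assume $F\ge\alpha$. Given a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:par}
R=\Big\lceil \frac{8F^2}{\alpha^2}\ln\frac2\delta\Big\rceil,\qquad
m\ge\log_2\frac{2R}{\delta},\qquad n\ge\frac{16F}{\epsilon},\qquad N=mn,
\end{equation}
where $m$ and $n$ are the least powers of two satisfying these inequalities. Since $R\ge6$, we have $m\ge4$.

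Algorithm~\ref{alg:ncf} draws $R$ random eigenvectors, estimates their eigenvalues by the subroutine of Section~\ref{sec:est}, and keeps the one with the least estimate.

\begin{algorithm}[ht]
\caption{Quantum Negative Curvature Finding}\label{alg:ncf}
\begin{algorithmic}[1]
\Require The oracles $U_H,V_H$ and the numbers $F,\alpha,\epsilon,\delta$.
\Ensure A target state or the non-vector statement.
\For{$R$ independent rounds}
\State Prepare $U_HV_H\ket0\ket0$ and discard the first register.
\State Run Algorithm~\ref{alg:est} on the second register. It aborts or returns a state and a number $\tilde\lambda$.
\EndFor
\If{some round returned $\tilde\lambda\le-\alpha+\epsilon/4$}
\State output the state from a round with the least $\tilde\lambda$;
\Else
\State make the non-vector statement.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Challenges}

The subroutine has to meet three demands with about $1/\epsilon$ queries. It must see the sign of the eigenvalue. It must leave the eigenvector intact. It must also very rarely return a wrong estimate, because one wrong estimate can spoil the minimum. On the other hand, it is free to abort half of the time. We meet the three demands with a single measurement of a clock register, and obtain the following guarantee.

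\begin{theorem}\label{thm:precise}
With probability at least $1-\delta$, Algorithm~\ref{alg:ncf} does one of the following.
\begin{enumerate}
\item It outputs an eigenstate $\ket{\uu_t}$ with $\lambda_t\le\min\{-\alpha,\lambda_1\}+\epsilon/2$. If $\Hs$ is $\epsilon$-separated, this is $\ket{\uu_1}$, the eigenstate of the least eigenvalue.
\item It makes the non-vector statement, and $\uu^T\Hs\uu>-\alpha$ for every unit vector $\uu$.
\end{enumerate}
The number of queries is
\[
\Oh\Big(\frac{F^3}{\alpha^2\epsilon}\,\log\frac2\delta\,\log\frac{2F}{\alpha\delta}\Big),
\]
and the number of other gates obeys the same bound multiplied by $\log 2d$.
\end{theorem}

Without separation the index $t$ can be random, so the output is then a mixture of eigenstates. The proof is completed in Section~\ref{sec:target}.

\subsection{Signed Eigenvalue Estimation}\label{sec:est}

Let $W=(2QQ^\dagger-I)(2PP^\dagger-I)$, and define isometries $X_k$ for all integers $k$ by
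\[
X_{2l}=W^lP,\qquad X_{2l+1}=W^lQ .
\]

\begin{lemma}\label{lem:cos}
If $A\uu=(\cos\theta)\uu$, then $P^\dagger X_k\uu=(\cos k\theta)\uu$ for every integer $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:PQ},
\[
X_{-1}=(2PP^\dagger-I)Q=2PA-Q,\qquad X_2=(2QQ^\dagger-I)P=2QA-P .
\]
Thus $X_{k-1}+X_{k+1}=2X_kA$ for $k=0,1$. Multiplying on the left by powers of $W$ gives this for all $k$. The vectors $\bm{y}_k=P^\dagger X_k\uu$ therefore satisfy $\bm{y}_{k-1}+\bm{y}_{k+1}=2(\cos\theta)\bm{y}_k$, with $\bm{y}_0=\uu$ and $\bm{y}_1=(\cos\theta)\uu$. The vectors $(\cos k\theta)\uu$ have the same recurrence and initial values.
\end{proof}

The even indices depend only on $|\cos\theta|$, and the odd ones carry the sign. We use both in superposition, with weights taken from
\[
D(x)=\Big|\frac1n\sum_{k=0}^{n-1}e^{\ii kx}\Big|\le\frac1{n\,|\sin(x/2)|}.
\]
Since $m$ is even, $D^m=(D^2)^{m/2}$ is a trigonometric polynomial of degree $m(n-1)/2<N/2$ with real coefficients. Rescale its coefficients to a unit vector $(a_k)$, so that for some $c>0$
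\begin{equation}\label{eq:g}
g(x):=\frac1{\sqrt N}\sum_k a_ke^{\ii kx}=c\,D(x)^m .
\end{equation}
From now on $k$ ranges over the integers $-N/2\le k<N/2$, and $\phi$ ranges over the $N$ multiples of $2\pi/N$ in $[0,2\pi)$.

\begin{algorithm}[ht]
\caption{Signed Eigenvalue Estimation}\label{alg:est}
\begin{algorithmic}[1]
\Require One copy of a state $\ket{\uu}$.
\Ensure A state and a number $\tilde\lambda$, or ``abort''.
\State Prepare a clock register in the state $\sum_ka_k\ket{k}$.\label{s:clock}
\State Controlled on the clock, apply $X_k$ to obtain $\sum_ka_k\ket{k}\otimes X_k\ket{\uu}$.\label{s:walk}
\State Apply $U_H^\dagger$ to the two data registers and measure the second. Abort unless the result is $0$.\label{s:back}
\State Measure the clock in the Fourier basis $\ket{\phi}=N^{-1/2}\sum_ke^{-\ii k\phi}\ket{k}$.\label{s:four}
\State Return the first data register and $\tilde\lambda=F\cos\phi$.
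\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
Run Algorithm~\ref{alg:est} on an eigenstate $\ket{\uu}$ of $\Hs$ with eigenvalue $\lambda$.
\begin{enumerate}
\item[(a)] Whenever it returns, the returned state is exactly $\ket{\uu}$.
\item[(b)] It returns with probability at least $1/2$.
\item[(c)] The probability that it returns a number with $|\tilde\lambda-\lambda|>\epsilon/4$ is at most $2^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda=F\cos\theta$. The result $0$ in step~\ref{s:back} applies $(I\otimes\bra0)U_H^\dagger=P^\dagger$. By Lemma~\ref{lem:cos}, it leaves the unnormalized product state $\big(\sum_ka_k\cos k\theta\,\ket{k}\big)\otimes\ket{\uu}$. This proves (a). It also shows that the algorithm returns with outcome $\phi$ with probability $\beta_\phi^2$, where
\begin{equation}\label{eq:amp}
\beta_\phi=\frac1{\sqrt N}\sum_ka_ke^{\ii k\phi}\cos k\theta=\frac{g(\phi+\theta)+g(\phi-\theta)}2 .
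\end{equation}
For every real $x$, Parseval's identity on $N$ points gives
\begin{equation}\label{eq:pars}
\sum_\phi g(\phi+x)^2=1,\qquad \sum_\phi D(\phi+x)^2=\frac Nn=m .
\end{equation}
Since $g\ge0$, dropping the cross term in $\beta_\phi^2$ gives $\sum_\phi\beta_\phi^2\ge\frac14+\frac14$. This proves (b).

For (c), note first that $c=g(0)\le1$ by \eqref{eq:pars}. Call $\phi$ \emph{bad} if
\[
\frac\epsilon4<|F\cos\phi-\lambda|=2F\,\Big|\sin\frac{\phi+\theta}2\Big|\,\Big|\sin\frac{\phi-\theta}2\Big| .
\]
For bad $\phi$, both sines exceed $\epsilon/(8F)\ge2/n$ in absolute value. Hence $D(\phi\pm\theta)\le1/2$, and so $g(\phi\pm\theta)^2\le4^{1-m}D(\phi\pm\theta)^2$. Using \eqref{eq:pars} and $m\ge4$, we get
\[
\sum_{\phi\text{ bad}}\beta_\phi^2\le\sum_{\phi\text{ bad}}\frac{g(\phi+\theta)^2+g(\phi-\theta)^2}2\le4^{1-m}m\le2^{-m}.\qedhere
\]
\end{proof}

\subsection{Target State Generating}\label{sec:target}

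\begin{proof}[Proof of Theorem~\ref{thm:precise}]
Each round of Algorithm~\ref{alg:ncf} starts from
\[
U_HV_H\ket0\ket0=\frac1F\sum_{i,j}h_{ij}\ket{i}\ket{j}=\frac1F\sum_{j=1}^r\lambda_j\ket{\uu_j}\ket{\uu_j}.
\]
The first register is never used again, so we may suppose that it is measured in an orthonormal basis containing the $\uu_j$. Then each round independently runs Algorithm~\ref{alg:est} on $\ket{\uu_j}$ with probability $\lambda_j^2/F^2$. By Lemma~\ref{lem:est}(a), a round that does not abort returns this same eigenstate. Consider two properties of a run.
\begin{enumerate}
\item[(A)] Every returned estimate is within $\epsilon/4$ of the eigenvalue of its state.
\item[(B)] If $\lambda_1\le-\alpha/2$, then some round returns $\ket{\uu_1}$.
\end{enumerate}
By Lemma~\ref{lem:est}(c), property (A) fails with probability at most $R\,2^{-m}\le\delta/2$. If $\lambda_1\le-\alpha/2$, then by Lemma~\ref{lem:est}(b) each round returns $\ket{\uu_1}$ with probability at least $\alpha^2/(8F^2)$. So (B) fails with probability at most $e^{-R\alpha^2/(8F^2)}\le\delta/2$. Assume that both hold.

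Suppose the algorithm outputs $\ket{\uu_t}$, whose estimate is $\tilde\lambda$. By (A),
\[
\lambda_1\le\lambda_t\le\tilde\lambda+\epsilon/4\le-\alpha+\epsilon/2<-\alpha/2 .
\]
By (B), some round returned $\ket{\uu_1}$. Since $\tilde\lambda$ is the least estimate, $\tilde\lambda\le\lambda_1+\epsilon/4$, and therefore $\lambda_t\le\lambda_1+\epsilon/2$. If $\Hs$ is $\epsilon$-separated, this forces $t=1$.

Suppose instead that the algorithm makes the non-vector statement. If $\lambda_1\le-\alpha$, then (A) and (B) would supply an estimate at most $-\alpha+\epsilon/4$, and a state would have been output. So every eigenvalue of $\Hs$ exceeds $-\alpha$.

Each round uses $\Oh(N)$ queries and $\Oh(N\log2d)$ other gates (Appendix~\ref{app}). Multiplying by $R$ and substituting \eqref{eq:par} gives the stated cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/\poly(d)$ in Theorem~\ref{thm:precise}. The time is
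\begin{equation}\label{eq:time}
\Oh\big(T_H\,F^3\alpha^{-2}\log(2F/\alpha)\,\polylog(d)\,\epsilon^{-1}\big),
\end{equation}
which by \eqref{eq:frob} is $\tilde{\Oh}(\polylog(d)\,r^{3/2}\epsilon^{-1})$.
\end{proof}

Theorem~6 of \cite{zhlt} gives the time $\Oh(T_HF^5\alpha^{-4}\polylog(d)\epsilon^{-1})$, once the factor $\alpha^{-4}$ from the loop of its labelling algorithm is made explicit. Since $F\ge\alpha$, the bound \eqref{eq:time} implies that one.

\section{Conclusion}\label{sec:con}

We have reproved the quantum NCF theorem of \cite{zhlt} directly from its two oracles, with the same target state and success probability and with a smaller running time. The oracles supply a random eigenvector, one clock measurement attaches a signed estimate to it without disturbing it, and the least estimate decides the problem.

\appendix
\section{The cost of one round}\label{app}

Preparing the input takes two queries. The two reflections in $W$ are
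\[
U_H\big(I\otimes(2\ket0\bra0-I)\big)U_H^\dagger
\qquad\text{and}\qquad
V_H\big((2\ket0\bra0-I)\otimes I\big)V_H^\dagger ,
\]
so a controlled $W^{\pm1}$ takes four queries and $\Oh(\log2d)$ gates.

For step~\ref{s:walk} of Algorithm~\ref{alg:est}, append a data register $\ket0$ and store $k$ in two's complement. If the lowest bit of $k$ is $0$, apply $U_H$, which realizes $P$. If it is $1$, swap the data registers and apply $V_H$, which realizes $Q$. The remaining bits encode $\lfloor k/2\rfloor$ and control the powers $W,W^2,\dots,W^{N/8}$ and $W^{-N/4}$. This realizes $X_k$ with fewer than $N/2$ controlled applications of $W^{\pm1}$.

Step~\ref{s:back} takes one query. Steps~\ref{s:clock} and~\ref{s:four} take $\Oh(N)$ gates and no queries, by the two circuit facts in Section~\ref{sec:pre}. A round therefore uses $\Oh(N)$ queries and $\Oh(N\log2d)$ other gates.

The clock circuit depends only on $m$ and $n$, and is computed once. Up to a shift and a scale, $(a_k)$ is the coefficient list of $(1+z+\dots+z^{n-1})^m$, which running sums produce in $\Oh(mN)$ additions. The rotation angles of \cite{mottonen} take a further $\Oh(N\log N)$ arithmetic operations. Both fit within the time bound of Theorem~\ref{thm:main}.

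\end{document}
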